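# What Per-Batch Clipping Can Detect: Batch Size as a Sharp Limit on Private Non-Decomposable Training

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-CLIP makes contrastive training private by clipping the gradient of a whole mini-batch and adding Gaussian noise. Privacy then favors small batches, so one would like many resampled small batches to replace a large one. We determine how far this is possible when the task is to detect a departure from a known reference distribution. Our lower bounds allow any loss, architecture and optimizer. They assume i.i.d. records, one independently drawn batch per step, noise at least as large as the clipping threshold, and a bounded composed privacy budget.

We show that whatever a run on $n$ records with batch size $b$ detects is also detected by a product of $O(\log n)$ functions of $b$ records each. With a converse, this characterizes the cost of detection up to quasi-polynomial factors when $b$ is at most polylogarithmic. It follows that reusing data at most *doubles* the batch size. For fixed $b$, one pass over disjoint groups of size $2b$ solves the same detection problems with quasi-polynomial overhead. For $b\ge2$, groups of size $2b-1$ do not suffice with any overhead. Raising the batch size from $b$ to $b+1$ can reduce the cost by an unbounded factor. Finally, under the uniform sampler of DP-CLIP, learning $d$-bit parities with polynomially many records and steps has a sharp threshold at $b=(1+o(1))d$.

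## 1. Introduction

Contrastive objectives such as the CLIP loss (Radford et al., 2021) couple all the records in a batch. The per-sample clipping of DP-SGD (Abadi et al., 2016) therefore does not control their sensitivity. Huang et al. (2023) proposed DP-CLIP, which clips once per batch and so applies to every loss. They analyzed its utility for linear encoders under a linearized loss, and left nonlinear models open.

Per-batch clipping makes large batches expensive. The signal in a step is bounded whatever the batch size $b$, while its privacy cost grows like $(b/n)^2$. DP-CLIP was tuned to $b=32$, whereas CLIP used tens of thousands. One may hope that resampling closes this gap, since a record meets many others over many epochs. Without privacy the hope is justified: SGD with $b=1$ on a suitable network simulates any efficient learner (Abbe and Sandon, 2020).

We show that under privacy the batch size is a limit that further epochs cannot remove. For the class of algorithms defined in Section 3, we prove four results.

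- Detection against a known reference is characterized by *product tests* (Theorem 4.1 and Proposition 4.2).
- For detection with fixed $b\ge2$, the smallest size of disjoint groups that can replace overlapping batches of size $b$ is exactly $2b$ (Theorems 4.3 and 4.4).
- Batch sizes form a strict hierarchy, with an unbounded gap at every level (Theorem 4.4).
- Under the uniform sampler, learning parities with polynomially many records and steps requires that a single batch nearly determine the answer (Theorem 4.5).

The difficulty is that a record appears with many partners, and that later gradients depend on earlier releases about all of them. We expand the effect of one record in terms of $O(\log n)$ batches. We then show that the transcript reveals little about so few batches.

Section 2 gives background and Section 3 defines the algorithms. Section 4 states the results and Section 5 discusses their scope. Complete proofs are in the appendices.

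## 2. Preliminaries

**Differential Privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr(\mathcal A(z)\in\mathcal E)\le e^\epsilon\Pr(\mathcal A(z')\in\mathcal E)+\delta$ for all events $\mathcal E$ and all datasets $z,z'$ that differ in one record (Dwork et al., 2006).

Several restricted forms of private computation are known to be weak. Kasiviswanathan et al. (2008) showed that local privacy is equivalent to the statistical query model of Kearns (1998). It therefore cannot learn parities efficiently, although general private algorithms can. Cheu and Ullman (2021) proved exponential lower bounds for pan-private and robust shuffle protocols, and we borrow their record-by-record hybrid. Asi et al. (2026) proved lower bounds for selection from adaptively chosen noisy sums. These results concern queries that treat records one at a time.

**CLIP.** A record is a pair $z=(x,\tilde x)$. The CLIP loss on a batch is a softmax cross-entropy of the similarities between every $x_i$ and every $\tilde x_j$. Kong et al. (2025) privatize it by clipping pairwise gradients, and Li et al. (2026) by clipping groups. Our lower bounds use nothing about its form.

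**Queries on Several Records.** For a bounded function $F$ of several records, write $P[F]$ for its mean when they are i.i.d. from $P$. An estimate of $P[F]$, for $F$ with $k$ arguments, is a $k$-wise statistical query (Blum et al., 2003). Feldman and Ghazi (2017) proved that these queries form a strict hierarchy in $k$, and related them to private protocols on disjoint groups. Their lower bounds do not extend to overlapping batches, as Theorem 4.4(b) shows. Abbe et al. (2021) compare non-private SGD with statistical queries in terms of batch size and precision.

## 3. Batch-Clipped Training

> **Algorithm 1 (batch-clipped training).**
>
> **Input:** records $Z_1,\dots,Z_n$; a noise scale $\sigma$; distributions $\pi_1,\dots,\pi_T$ on ordered tuples of at most $b\le n$ distinct indices; measurable maps $\phi_t$ into the unit ball of a Euclidean space of any dimension.
>
> **For** $t=1,\dots,T$:
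> 1. Draw a batch $B_t\sim\pi_t$, independently of the data and of earlier steps.
> 2. Release $Y_t=\phi_t(Z_{B_t};Y_1,\dots,Y_{t-1})+\sigma\Gamma_t$, with fresh $\Gamma_t\sim N(0,I)$.
>
> **Return** the transcript $Y=(Y_1,\dots,Y_T)$.

The $\pi_t$ and $\phi_t$ may depend on a public random seed, which is part of the transcript. We write $\mathcal A(P)$ for the law of the transcript when the records are i.i.d. from $P$.

The *uniform sampler* draws a uniformly random $b$-tuple at each step. DP-CLIP uses this sampler, with $\phi_t$ equal to the clipped batch gradient divided by the clipping threshold. Its iterates, under any optimizer, are functions of the transcript. Fixed groups and public reshuffling correspond to point masses $\pi_t$.

Let $q_{t,i}=\Pr(i\in B_t)$ given the seed. Define the *budget* as the largest value, over seeds, of
$$\rho=\sigma^{-2}\max_i\sum_{t}q_{t,i}^2 .$$
For the uniform sampler, $\rho=Tb^2/(n\sigma)^2$.

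**Assumption 3.1.** We have $\sigma\ge1$ and $\rho\le1$. Such an algorithm is called *admissible*.

Throughout, $C$ is a universal constant that may change from line to line. Let $\epsilon\le1$, $\delta\le1/2$ and $b\le n/10$. By the subsampling and composition theorems of Bun et al. (2018), the uniform sampler gives $(\epsilon,\delta)$-privacy when
$$\sigma^2\ge C\log(1/\delta)/\epsilon,\qquad \rho\le\epsilon^2/(C\log(1/\delta)).$$
For point masses $\pi_t$, the second condition suffices by Gaussian composition. These calibrations are admissible, and our upper bounds can be run under them. With the uniform sampler, admissibility allows $\sigma^2n/b$ epochs.

**Remark 3.2.** Proposition 3.1 of Huang et al. (2023) is stated with $1/n$ where this calibration has $b/n$. The factor $b$ is needed. Let $\phi_t=\pm1$ according to whether a given record is in the batch. Its presence shifts $\sum_tY_t$ by $2Tb/n$, against a standard deviation of at most $\sigma\sqrt{2T}$. A bounded $\rho$ is thus necessary for a privacy guarantee that holds for all losses.

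## 4. Theoretical Analysis of Batch-Clipped Training

A *detection problem* consists of a known distribution $Q$ and a family $\mathcal P$. An algorithm solves it if its transcript determines, with probability at least $2/3$ in every case, whether the records come from $Q$ or from a member of $\mathcal P$. For $\beta\in(0,1)$, put $\Lambda=\log(4nT/\beta)$.

### 4.1 Characterization by Product Tests

A *$b$-ary product test* with $M$ factors is a function
$$F(z_1,\dots,z_K)=\prod_{j=1}^Mf_j(z_{S_j}),\qquad |S_j|\le b,\quad |f_j|\le1 .$$
The sets $S_j$ may overlap.

**Theorem 4.1 (Product Tests).** *Let $\mathcal A$ be admissible with batch size $b$, and fix $Q$ and $\beta$. There is a random $b$-ary product test $F$ with at most $C\log(2n/\beta)$ factors, whose law depends only on $(\mathcal A,Q,\beta)$, such that for every $P$,*
$$\mathrm{TV}(\mathcal A(P),\mathcal A(Q))\le\beta+W\,\mathbb E\big|P[F]-Q[F]\big|,\qquad W=e^{Cb\Lambda^3}.$$
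*For the uniform sampler one may also take $W=e^{C\Lambda^4}$, for every $b$.*

Neither bound depends on the dimension of the model or of the records.

**Proof Outline of Theorem 4.1.** We change the law of the records from $Q$ to $P$, one record at a time. The likelihood ratio of one change is a product over steps. Because the budget is bounded, terms involving more than $O(\log n)$ steps are negligible. Each remaining term is a product test, evaluated on the changed record and its partners. The partners are not independent of the transcript, but Lemma A.2 replaces them by fresh samples at a controlled cost. Finally, we restrict to transcripts for which all these tests fail to separate $P$ from $Q$. The probability of this restriction only has to be estimated under $Q$.

**Proposition 4.2 (Converse).** *Suppose that a random $b$-ary product test with at most $M$ factors has $\mathbb E|P[F]-Q[F]|\ge\tau$ for all $P\in\mathcal P$. For every $\rho\le1$, some admissible algorithm with batch size $b$, a public batch schedule and budget at most $\rho$ solves the detection problem with $T\le n\le CbM(1+M/\rho)^M\tau^{-4}$.*

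To combine the two, let $\mathsf s_b$ be the least value of $\log(4nT)$ over admissible algorithms with batch size $b$ that solve the problem. Let $\mathsf c_b$ be the infimum of $M+\log(2/\tau)$ over tests as in Proposition 4.2. Then
$$\mathsf c_b\le Cb\,\mathsf s_b^3,\qquad \mathsf s_b\le C\,\mathsf c_b\log(2\mathsf c_b)+C\log b .$$

### 4.2 The Value of Reusing Data

The test in Theorem 4.1 involves about $b\log n$ records. In fact $2b$ records are enough.

**Theorem 4.3 (Doubling).** *In the setting of Theorem 4.1, there is a random function $G$ of $2b$ records, with $|G|\le1$ and law depending only on $(\mathcal A,Q,\beta)$, such that for every $P$,*
$$\mathrm{TV}(\mathcal A(P),\mathcal A(Q))\le\beta+e^{Cb\Lambda^3}\Big(\mathbb E\big|P[G]-Q[G]\big|\Big)^{2^{-b}}.$$
*Hence any detection problem that $\mathcal A$ solves is also solved, at any budget $\rho'\le1$, by one pass over disjoint groups of size $2b$ with at most $\exp\big(Cb2^b\log^3(4nT)\big)/\rho'$ records.*

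**Theorem 4.4 (Sharpness).** *Fix $b\ge1$, $\rho\le1$ and an arbitrarily large $n_0$.*

*(a) Some finite detection problem is solved by the uniform sampler with batch size $b+1$, budget at most $\rho$, any $\sigma\ge1$, $n\le Cb/\sqrt\rho$ and $T\le C\sigma^2$. No admissible algorithm with batch size $b$ and $n,T\le n_0$ solves it.*

*(b) If $b\ge2$, some finite detection problem is solved with batch size $b$, a public schedule and budget at most $\rho$, where $n$ and $T$ depend only on $b$ and $\rho$. No admissible algorithm with $n,T\le n_0$ solves it if its batches are cells of one partition into groups of size at most $2b-1$.*

The records in these problems grow in length with $n_0$. The construction follows the use of multiparty communication lower bounds in leakage-resilient secret sharing (Kumar et al., 2019). Part (b) and Theorem 4.3 use the octahedra and repeated Cauchy–Schwarz arguments of hypergraph quasirandomness (Gowers, 2007).

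### 4.3 Batch Size Thresholds for DP-CLIP

The second value of $W$ does not grow with $b$. This gives lower bounds for learning with large batches.

**Theorem 4.5 (Threshold).** *Let $P_1,\dots,P_N$ have densities $1+u_s$ with respect to $Q$. Suppose that the $u_s$ are orthogonal in $L^2(Q)$ and that $Q[u_s^2]\le\kappa\le1$.*

*(a) If an admissible algorithm with the uniform sampler identifies every $s$ with probability at least $2/3$, then*
$$b\log(1+\kappa)\ \ge\ \log N-C\log^2(4nT)\sqrt{\log N}.$$

*(b) Suppose that some function of $b$ records identifies every $s$ with probability at least $0.99$, and let $k=\lceil\log_2N\rceil$. For any $\sigma\ge1$ and $\rho\le1$, the DP-CLIP update with a suitable loss and budget at most $\rho$ identifies $s$ with probability at least $0.9$. It uses $n\le Cb\sqrt{k\log(2k)/\rho}$ records and $T\le C\sigma^2k\log(2k)$ steps.*

**Parities.** Let $x$ be uniform on $\mathbb F_2^d$ and $\tilde x=\langle s,x\rangle$, and let $Q$ be uniform. The functions $u_s=(-1)^{\tilde x+\langle s,x\rangle}$ are orthonormal, so (a) gives
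$$b\ge d-C\sqrt d\,\log^2(4nT).$$
In particular, $b\le0.99d$ forces $nT\ge e^{\Omega(d^{1/4})}$. At $b=d+7$, Gaussian elimination on one batch fails with probability at most $2^{-7}$. Part (b) then gives a polynomial-time learner with $\tilde O(d^{3/2}/\sqrt\rho)$ records.

**A Sparse Spiked Model.** Take the data model of Huang et al. (2023) with rank one and a single active coordinate: $x=a\mathbf e_s+\xi$ and $\tilde x=a\mathbf e_s+\tilde\xi$. Here $a\sim N(0,1)$ and $\xi,\tilde\xi\sim N(0,vI_d)$ are independent, with $v\ge4$. Let $Q$ be pure noise. The $u_s$ depend on disjoint coordinates, so they are orthogonal, and $1+\kappa=(1-4/v^2)^{-1/2}$.

If $\log(nT)=o(\log^{1/4}d)$, identifying $s$ therefore requires $b\ge(1/4-o(1))v^2\log d$. Conversely, by Bernstein's inequality, $\arg\max_j\sum_{i\in B}x_{ij}\tilde x_{ij}$ meets the hypothesis of (b) when $b\ge Cv^2\log d$.

## 5. Discussion

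Under per-batch clipping, the batch size determines which dependencies among records can be detected. A larger model does not change this, and reuse of the data changes it only as far as Theorem 4.3 allows.

The results have several limits. They are asymptotic, with large constants and quasi-polynomial overheads. The characterization needs a known reference distribution. It yields lower bounds for learning, but not a simulation of every learner. The lower bounds apply to the CLIP loss, whereas the upper bounds use losses designed for the task. We do not cover noise below the clipping threshold, samplers with secret correlations across steps, sums of several separately clipped groups in one step, or privacy analyses that hide the iterates. Whether the overheads can be made polynomial remains open.

## Appendix A. Proofs of Theoretical Results

### A.1 Notation

The inequality of Theorem 4.1 can be averaged over the seed, so we fix the seed. Divide all releases by $\sigma$. The noise is then standard, and $\|\phi_t\|\le1/\sigma\le1$.

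Let $\gamma$ be standard Gaussian measure and $\mathsf e_a(y)=\exp(\langle a,y\rangle-\|a\|^2/2)$. Suppressing the transcript $y$ from the notation, put
$$w_t(z_B)=\mathsf e_{\phi_t(z_B;y_{<t})}(y_t),\qquad U_t(z)=\mathbb E_{B\sim\pi_t}w_t(z_B).$$
On the dataset $z$, the transcript has density $p(y\mid z)=\prod_tU_t(z)$ with respect to $\gamma$. Write $\Delta=P-Q$, and write $z^{i\to u}$ for $z$ with record $i$ replaced by $u$.

### A.2 Product Tests

The following two lemmas hold for admissible algorithms and are proved in Appendix B.

**Lemma A.1.** *Let $z,z'$ differ in one record, and run the algorithm on $z$. Put $\xi_t=U_t(z')/U_t(z)-1$ and $L=\prod_t(1+\xi_t)$. Then $\mathbb EL^2\le C$, and for every $m$,*
$$\mathbb E\Big|L-\sum_{I\subseteq[T],\,|I|\le m}\ \prod_{t\in I}\xi_t\Big|\le C2^{-m}.$$

**Lemma A.2.** *Let $Z$ have independent records, let $Y$ be its transcript, and let $Z'$ be an independent copy of $Z$. Fix $m,\ell\ge1$ and $J\subseteq[T]$ with $|J|\le m$. Draw fresh independent batches $\mathbf B=(B'_t)_{t\in J}$ with $B_t'\sim\pi_t$, and let $S$ be their union. For every $f$ with values in $[0,1]$,*
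$$\mathbb Ef(\mathbf B,Y,Z_S)\le e^{-\ell}+e^H\,\mathbb Ef(\mathbf B,Y,Z'_S),$$
*where $H=Cbm(\ell+\log(bm))$. For the uniform sampler one may also take $H=C(m+\ell)^2$.*

**Proof of Theorem 4.1.**

*Step 1: hybrids.* Let $\Pr_i$ and $\mathbb E_i$ refer to a run on $Z\sim P^i\otimes Q^{n-i}$. Fix $i\ge1$, and put $L(u)=p(Y\mid Z^{i\to u})/p(Y\mid Z)$. For every set $\mathcal E$ of transcripts,
$$\Pr\nolimits_i(\mathcal E)-\Pr\nolimits_{i-1}(\mathcal E)=\mathbb E_i\Big[\mathbf 1_{\mathcal E}(Y)\int L(u)\,\Delta(du)\Big].\tag{1}$$

Take $m=\lceil C\log(2n/\beta)\rceil$. By Lemma A.1, truncating $L(u)$ at degree $m$ changes (1) by at most $\beta/(4n)$. Let $\mathcal J$ be the family of subsets of $[T]$ of size at most $m$, so that $|\mathcal J|\le e^{C\Lambda^2}$. Expanding each $\xi_t$, the truncation equals
$$\sum_{J\in\mathcal J}c_J\,\Psi_J\,\mathbb E_{\mathbf B}\prod_{t\in J}w_t\big(Z^{i\to u}_{B'_t}\big),\qquad \Psi_J=\prod_{t\in J}U_t(Z)^{-1}.$$
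Here the $c_J$ are constants with $|c_J|\le|\mathcal J|$, and $\mathbf B$ is as in Lemma A.2.

*Step 2: bounded factors.* Condition on the data, on $\mathbf B$, on $Y_{<t}$ and on the true batch $B_t$. At any fixed argument, $\log w_t$ is then Gaussian, with mean in $[-3/2,1]$ and variance at most one. By Jensen's inequality and successive conditioning, both $\Psi_J$ and $\prod_{t\in J}w_t$ have $L^4$ norm at most $C^m$. For $R\ge e$, some factor $w_t$ exceeds $R$ with probability at most $me^{-(\log R-1)^2/2}$.

By Hölder's inequality, replacing each factor $w_t$ by $\min(w_t,R)$ changes (1) by at most
$$2|\mathcal J|^2C^{2m}\sqrt m\,e^{-(\log R-1)^2/4}.$$
This is at most $\beta/(4n)$ when $\log R$ is a large enough constant multiple of $\Lambda$. Define
$$\psi(z)=\prod_{t\in J}\min\{w_t(z_{B'_t})/R,\,1\},\qquad D(z)=\int\psi(z^{i\to u})\,\Delta(du).$$
Then $|D|\le1$, and $D$ depends on $z$ only through $z_S$. Let $J$ be uniform on $\mathcal J$. Cauchy–Schwarz gives
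$$|\Pr\nolimits_i(\mathcal E)-\Pr\nolimits_{i-1}(\mathcal E)|\le\frac\beta{2n}+A\,\Big(\mathbb E_i\big[\mathbf 1_{\mathcal E}(Y)D(Z)^2\big]\Big)^{1/2},\tag{2}$$
where $A=|\mathcal J|^2(CR)^m\le e^{C\Lambda^2}$ and the expectation includes $J$ and $\mathbf B$.

*Step 3: good transcripts.* Define $\ell$ by $e^{-\ell}=(\beta/(4nA))^2$, so that $\ell\le C\Lambda^2$. Take $H$ from Lemma A.2. For a fixed transcript $y$, let $V_i(y)$ be the mean of $D(Z')^2$ over $J$, $\mathbf B$ and $Z'\sim P^i\otimes Q^{n-i}$. Put
$$\mathcal G=\{y:\ V_i(y)\le e^{-\ell-H}\text{ for all }i\}.$$

If $\mathcal E\subseteq\mathcal G$, then Lemma A.2, averaged over $J$, bounds the expectation in (2) by $2e^{-\ell}$. The right side of (2) is then at most $\beta/n$, so $|\Pr_n(\mathcal E)-\Pr_0(\mathcal E)|\le\beta$. For arbitrary $\mathcal E$, intersecting with $\mathcal G$ gives $\Pr_0(\mathcal E)-\Pr_n(\mathcal E)\le\beta+\Pr_0(\mathcal G^c)$. By Markov's inequality,
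$$\mathrm{TV}(\mathcal A(P),\mathcal A(Q))\le\beta+e^{\ell+H}\sum_{i=1}^n\mathbb E_0V_i(Y).\tag{3}$$

*Step 4: the test.* To *freeze* a variable is to replace it by an independent draw from $Q$. Draw $Y\sim\mathcal A(Q)$, a uniform $i\in[n]$, and $J,\mathbf B$ as above. Start from the function
$$(z_{S\setminus\{i\}},u,u')\mapsto\psi(z^{i\to u})\,\psi(z^{i\to u'}).$$
Freeze every $z_j$ with $j>i$, and freeze each of $u,u'$ independently with probability $1/2$. The result $F$ is a $b$-ary product test with at most $2m$ factors, and its law does not involve $P$.

Let $\varsigma=-1$ if exactly one of $u,u'$ is frozen, and $\varsigma=1$ otherwise. Expanding $\Delta\otimes\Delta$ shows that $V_i(Y)=4\,\mathbb E[\varsigma P[F]\mid Y,i]$. The same expansion with $P=Q$ shows that $\mathbb E[\varsigma Q[F]\mid Y,i]=0$. Hence
$$\sum_i\mathbb E_0V_i(Y)\le4n\,\mathbb E|P[F]-Q[F]|.$$
Inserting this in (3) proves the theorem with $W=4ne^{\ell+H}$, which satisfies the two stated bounds. ∎

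**Proof of Proposition 4.2.** The gap $|P[F]-Q[F]|$ is at most $2$, so it is at least $\tau/2$ with probability at least $\tau/4$. Use the seed to draw $k=\lceil12/\tau\rceil$ tests. With probability at least $0.95$, one of them has such a gap.

Set $\sigma^2=M/\rho$. Give each test $\lceil250k(1+\sigma^2)^M/\tau^2\rceil$ blocks of $bM$ fresh records. On each block, release each factor in its own step. Every record is used at most $M$ times, so the budget is at most $\rho$.

The product of the releases from a block has mean $P[F]$ and second moment at most $(1+\sigma^2)^M$. By Chebyshev's inequality, all $k$ block averages are within $\tau/5$ of their means with probability at least $0.9$. Reject $Q$ if some average is farther than $\tau/4$ from $Q[F]$. ∎

### A.3 Doubling

**Proof of Theorem 4.3.** View the test of Theorem 4.1 as a function of $K=2mb$ variables, some of them unused. For any product test $F$ on these variables, put
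$$\delta_v(F)=(P^{v-1}\otimes\Delta\otimes Q^{K-v})[F],\qquad \alpha(F)=\frac1K\sum_v|\delta_v(F)|.$$
By telescoping, the mean of $F$ under any $P^v\otimes Q^{K-v}$ is within $K\alpha(F)$ of $Q[F]$.

Define $F_{v,u,u'}$ by keeping only the factors that contain variable $v$, each taken once with $z_v=u$ and once with $z_v=u'$. This lowers the arity by one. The discarded factors are bounded by one, so Cauchy–Schwarz gives
$$\delta_v(F)^2\le\iint(P^v\otimes Q^{K-v})[F_{v,u,u'}]\,\Delta(du)\Delta(du').$$
Let $\bar P=(P+Q)/2$, so that $|\Delta|\le2\bar P$. Then
$$\delta_v(F)^2\le\iint Q[F_{v,u,u'}]\,\Delta(du)\Delta(du')+4K\,\mathbb E_{u,u'\sim\bar P}\,\alpha(F_{v,u,u'}).\tag{4}$$

Let $F^{(0)}$ be the random test of Theorem 4.1. Obtain $F^{(l+1)}$ from $F^{(l)}$ by this operation, with a fresh uniform $v$ and fresh $u,u'\sim\bar P$. Put $a_l=\mathbb E\alpha(F^{(l)})$. Since $F^{(b)}$ is constant, $a_b=0$.

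Let $G_l$ be $Q[F^{(l+1)}]$, viewed as a function of the $2l+2$ substituted records and averaged over $F^{(0)}$ and the indices $v$. It is bounded by one and does not involve $P$. By (4) and Jensen's inequality,
$$a_l^2\le k_l+4Ka_{l+1},\qquad k_l=(\bar P^{2l}\otimes\Delta\otimes\Delta)[G_l].$$

To form $G$, choose $l$ uniformly from $\{0,\dots,b-1\}$ and freeze each argument of $G_l$ independently with probability $1/2$. As in Step 4, every $k_l$ is at most $k:=4b\,\mathbb E|P[G]-Q[G]|$.

Suppose that $k\le1$. If $a_{l+1}\le5Kk^{\theta}$ with $\theta\le1$, then $a_l^2\le k+20K^2k^\theta\le25K^2k^\theta$. Backward induction from $\theta=1$ gives $a_0\le5Kk^{2^{-b}}$. Therefore
$$\mathbb E\big|P[F^{(0)}]-Q[F^{(0)}]\big|\le5K^2k^{2^{-b}},$$
and this is trivial when $k>1$. Theorem 4.1 now gives the stated inequality.

An algorithm that solves a detection problem has total variation at least $1/3$ for every $P\in\mathcal P$. For the last claim, take $\beta=1/6$ and apply Proposition 4.2 to $G$, with arity $2b$ and $M=1$. ∎

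### A.4 Sharpness

**Proof of Theorem 4.4.** Both parts use one construction. Fix an $r$-uniform hypergraph $\mathcal H$ on $[N]$ with $r\ge2$, and a subgroup $\mathcal C$ of $\{\pm1\}^{\mathcal H}$. For $r$ *shares* $u_i=(u_{i0},\dots,u_{i\nu})\in\{0,1\}^{\nu+1}$, let
$$g(u_1,\dots,u_r)=(-1)^{\sum_iu_{i0}+\sum_{j=1}^\nu\prod_iu_{ij}}.$$

A record consists of a name $i\in[N]$ and one share for each edge that contains $i$. Under $Q$, the name and the shares are uniform and independent. Records whose names form an edge $e$ determine $g_e$, the value of $g$ on their shares for $e$.

To draw a secret $s$, take a uniform $c\in\mathcal C$. Then, independently for each edge, draw its $r$ shares uniformly subject to $g_e=c_e$. Let $P_s$ be uniform on the resulting $N$ records, and let $\mathcal P$ consist of all the $P_s$.

Call a set $\mathcal R$ of edges a *relation* if $\prod_{e\in\mathcal R}c_e=1$ for all $c\in\mathcal C$. Any proper subset of the shares of an edge is uniform. So, averaged over $s$, the shares of a set $I$ of distinct names have density
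$$\mathbb E_c\prod_{e\subseteq I}(1+c_eg_e)=\sum_{\text{relations }\mathcal R\text{ inside }I}\ \prod_{e\in\mathcal R}g_e\tag{5}$$
with respect to the uniform law.

Call a product test on $K$ variables *blind* if, whenever its variables get distinct names, every nonempty relation among them has an edge that no single factor sees in full. Fix all shares except those of such an edge. Each factor then omits one of the remaining $r$ shares, so Fact C.3 bounds the contribution of that relation by $e^{-\nu/4^r}$. Allowing also for repeated names, (5) gives
$$\big|\mathbb E_sP_s[F]-Q[F]\big|\le K^2/N+2^{2^K}e^{-\nu/4^r}$$
for every blind $F$.

Write $F\otimes F$ for the product of two copies of $F$ on disjoint variables, so that $P_s[F\otimes F]=P_s[F]^2$. If $F$ and $F\otimes F$ are both blind, expanding the square gives
$$\mathbb E_s\big(P_s[F]-Q[F]\big)^2\to0\quad\text{as }N,\nu\to\infty,\tag{6}$$
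uniformly in $F$ for fixed $K$ and $r$.

*(a)* Take $r=b+1$, the complete hypergraph, and the trivial subgroup. Every $b$-ary product test is blind. In Theorem 4.1 with $\beta=1/6$, both $W$ and $K$ are bounded in terms of $b$ and $n_0$. By (6), for large $N$ and $\nu$, every admissible algorithm with batch size $b$ and $n,T\le n_0$ has $\mathbb E_s\mathrm{TV}(\mathcal A(P_s),\mathcal A(Q))<1/3$. It therefore fails.

With batch size $b+1$, let $\phi_t=g_e$ when the names are distinct and $\phi_t=0$ otherwise. The average release has mean zero under $Q$, and mean at least $1-r^2/N$ under each $P_s$. A $U$-statistic of order $r$ with kernel bounded by one has variance at most $r/n$. The average release thus has variance at most $r/n+(1+\sigma^2)/T$. Take $T$ to be a large multiple of $\sigma^2$, and then $n$ a large multiple of $r/\sqrt\rho$. Thresholding at $1/2$ solves the problem within the budget.

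*(b)* Take $r=b$ and the complete $b$-partite hypergraph with equal parts. Let $\mathcal C$ consist of the vectors $c_e=\prod_{i\in e}h(e\setminus\{i\})$, where $h$ is any sign function on sets of size $b-1$. In a relation, every such set lies in an even number of edges. So if a relation contains $e$, then for each $i\in e$ it contains an edge in which $i$ is replaced by another name from the same part. These edges all meet $e$, and together with $e$ they span $2b$ names.

Hence every function $G$ of at most $2b-1$ records with $|G|\le1$ is blind, and so is $G\otimes G$. An algorithm on fixed groups is a batch-size-one algorithm whose records are the groups, padded to size $2b-1$. For a $1$-ary product test, merge the factors that share a variable. Its gap is then at most the sum of the gaps of its factors. Theorem 4.1 and (6) give the lower bound as in (a).

For the upper bound, let $f(z_1,\dots,z_b)$ equal $g_e$ if each $z_j$ has a name in part $j$, and zero otherwise. Define a test on $2b$ records by
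$$F=\prod_{\omega\in\{0,1\}^b}f(z_1^{\omega_1},\dots,z_b^{\omega_b}).$$
Under $P_s$, when all names lie in the right parts, each value of $h$ occurs an even number of times. So $P_s[F]=b^{-2b}$. Under $Q$, the test has mean zero given distinct names, so $|Q[F]|\le2b^2/N$. For large $N$, apply Proposition 4.2 with $M=2^b$ and $\tau=b^{-2b}/2$. ∎

### A.5 Thresholds

**Proof of Theorem 4.5.** *(a)* Take $\beta=1/4$. We may assume that $\log N\ge6$, that $b\log(1+\kappa)\le\log N$, and that $\Lambda^2\le\sqrt{\log N}$, since otherwise the claim is trivial. Let $s$ be uniform.

Comparison with pure noise gives $I(s;Y)\le T/(2\sigma^2)\le n^2/(2b^2)$. Fano's inequality then gives $n^2\ge\frac23b^2\log N$. Consequently
$$n\ge2b,\qquad \kappa b^2/n\le C\sqrt{\log N}.\tag{7}$$

For each $k$, the functions $\prod_{j\le k}(1+u_s(z_j))-1$ are orthogonal in $L^2(Q^k)$, with squared norms at most $(1+\kappa)^k$. By Bessel's inequality, every function $f$ of $k$ records with $|f|\le1$ satisfies
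$$\mathbb E_s\big(P_s[f]-Q[f]\big)^2\le(1+\kappa)^k/N.\tag{8}$$

Consider the test $F$ of Step 4. Call an unfrozen variable an *anchor* if it is $u$ or $u'$, or if its index lies in two of the batches $B'_t$. Let $a$ be the number of anchors. Given their values, $F$ is a product of at most $m$ functions $f_t$ with values in $[0,1]$. These depend on disjoint sets of at most $b$ variables.

First replace each $P_s[f_t]$ by $Q[f_t]$. In each error term, move the anchors from $P_s^a$ to $Q^a$ by Cauchy–Schwarz, at the cost of a factor $(1+\kappa)^{a/2}$, and apply (8). Then apply (8) to $\prod_tQ[f_t]$ as a function of the anchors. This gives
$$\mathbb E_s\big|P_s[F]-Q[F]\big|\le(m+1)(1+\kappa)^{(a+b)/2}N^{-1/2}.$$

Draw the indices of the batches one at a time. Each repeats an earlier index with conditional probability at most $2bm/n$. By (7),
$$\mathbb E(1+\kappa)^a\le4e^{2\kappa b^2m^2/n}\le e^{C\Lambda^2\sqrt{\log N}}.$$

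Successful identification implies $\mathbb E_s\mathrm{TV}(\mathcal A(P_s),\mathcal A(Q))\ge2/3-1/N\ge1/2$. Theorem 4.1 therefore yields
$$\tfrac14\le e^{C\Lambda^4+C\Lambda^2\sqrt{\log N}}\,(1+\kappa)^{b/2}N^{-1/2}.$$
Take logarithms and use $\Lambda^4\le\Lambda^2\sqrt{\log N}$.

*(b)* This is a form of sample-and-aggregate (Nissim et al., 2007). Encode the estimate from a batch as $\hat s(B)\in\{\pm1\}^k$. Use the loss $-\langle\theta,\hat s(B)\rangle/\sqrt k$, clipping threshold one, and initial value $\theta=0$. Take $T=\lceil8\sigma^2k\log(40k)\rceil$ and $n=\lceil10b\sqrt{T/(\rho\sigma^2)}\rceil$.

By Markov's inequality, at least three quarters of the estimates are correct with probability at least $0.96$. In that case each coordinate of the summed negative gradients has the correct sign and size at least $T/(2\sqrt k)$. The noise reverses it with probability at most $e^{-T/(8k\sigma^2)}\le1/(40k)$. So the signs of the last iterate encode $s$ with probability at least $0.9$. ∎

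## Appendix B. Proof of Lemmas

**Proof of Lemma A.1.** Let $i$ be the changed index, and fix $Y_{<t}$. Then $U_t(z')-U_t(z)=q_{t,i}(f'-f)$, where $f$, $f'$ and $U_t(z)$ are densities of mixtures of Gaussians $N(a,I)$ with $\|a\|\le1/\sigma$. By joint convexity, the $\chi^2$ divergence between two such mixtures is at most $e^{4/\sigma^2}-1\le C/\sigma^2$. The triangle inequality in $L^2(\gamma/U_t(z))$ gives
$$\mathbb E[\xi_t\mid Y_{<t}]=0,\qquad \mathbb E[\xi_t^2\mid Y_{<t}]=q_{t,i}^2\int\frac{(f'-f)^2}{U_t(z)}\,d\gamma\le\frac{Cq_{t,i}^2}{\sigma^2}.$$

For complex $\zeta$, successive conditioning and $\rho\le1$ give
$$\mathbb E\Big|\prod_t(1+\zeta\xi_t)\Big|^2\le e^{C|\zeta|^2}.$$
The case $\zeta=1$ is the first claim. Write the product as $\sum_j\zeta^jL_j$ and average over the circle $|\zeta|=2$. This gives $\sum_j4^j\,\mathbb EL_j^2\le C$, and hence $\sum_{j>m}\mathbb E|L_j|\le C2^{-m}$. ∎

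**Proof of Lemma A.2.**

*General sampler.* This is a max-information argument in the style of Rogers et al. (2016). Fix $\mathbf B$ and list $S$ as $i_1,i_2,\dots$. Then
$$\frac{p(Y\mid Z_S)}{p(Y)}=\prod_j\frac{p(Y\mid Z_{i_1},\dots,Z_{i_j})}{p(Y\mid Z_{i_1},\dots,Z_{i_{j-1}})}.$$
The records are independent, so the numerator and denominator of each ratio are mixtures of transcript densities over coupled datasets that differ in one record. By Lemma A.1 and the joint convexity of $(x,y)\mapsto x^2/y$, each ratio has mean at most $C$. With probability at least $1-e^{-\ell}$, all of them are at most $Cbm\,e^\ell$. On this event $p(Y\mid Z_S)\le e^Hp(Y)$, which gives the claim.

*Uniform sampler.* If $n\ge4bm$, let $U_t^S$ be the average of $w_t$ over the batches that avoid $S$. Otherwise let $U_t^S=1$. In both cases $p_S(y\mid z)=\prod_tU_t^S$ is a transcript density that does not depend on $z_S$. Put
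$$\chi_t=\int\frac{(U_t-U_t^S)^2}{U_t^S}\,d\gamma(y_t),\qquad \eta=e^{-\ell}/3 .$$
We first show that, with probability at least $1-\eta$,
$$\sum_t\chi_t\le H_0:=C(m+\ell)^2.\tag{9}$$

If $n<4bm$, then $\sum_t\chi_t\le2T/\sigma^2\le2n^2/b^2\le32m^2$.

Now let $n\ge4bm$, and condition on $(Z,Y)$ and $|S|$. The set $S$ is then uniformly random of that size. Define
$$h(B)=\big(\mathsf e_{\sqrt3\,\phi_t(Z_B;Y_{<t})}-1\big)_{t\le T}\in L^2(\gamma)^T .$$
Then $\|h(B)\|^2\le T(e^{3/\sigma^2}-1)\le20n^2/b^2$. Let $\bar h(I)$ be the average of $h$ over the batches inside $I$. Jensen's inequality gives $\|1/U_t^S\|_{L^2(\gamma)}\le e^{3/2}$. By Cauchy–Schwarz and Fact C.1,
$$\sum_t\chi_t\le e^{3/2}\sum_t\|U_t-U_t^S\|_{L^4(\gamma)}^2\le e^{3/2}\,\big\|\bar h([n])-\bar h([n]\setminus S)\big\|^2 .$$

Delete the elements of $S$ in random order. The successive values of $\bar h$ form a martingale. If the current set $I$ has size $n'$ and $B$ is a uniform batch in $I$, then
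$$\bar h(I\setminus\{i\})-\bar h(I)=-\frac{n'}{n'-b}\,\mathrm{Cov}\big(\mathbf 1_{i\in B},\,h(B)\big).$$
Since $n'-b\ge n/2$, each increment has norm at most $(4b/n)\max\|h\|\le18$.

The covariance matrix of the indicators $\mathbf 1_{i\in B}$ has operator norm $b(n'-b)/(n'(n'-1))\le b/n'$. Hence
$$\sum_{i\in I}\|\mathrm{Cov}(\mathbf 1_{i\in B},h(B))\|^2\le(b/n')\max\|h\|^2 .$$
Each increment therefore has conditional second moment at most $b\max\|h\|^2/(n'-b)^2\le80/b$. (Blanc (2023) uses a similar leave-one-out estimate.) There are at most $bm$ increments, so these moments sum to at most $80m$. Fact C.2 now proves (9).

Given $(\mathbf B,Z)$, the product $\prod_tU_t/\big(U_t^S(1+\chi_t)\big)$ has mean one, by successive conditioning. Let $p_S(y)$ and $p(y)$ be the two transcript densities averaged over $Z$. The ratio $p_S(Y)/p(Y)$ also has mean one. By Markov's inequality and (9), with probability at least $1-3\eta$,
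$$p(Y\mid Z)\le\eta^{-1}e^{H_0}p_S(Y\mid Z)\qquad\text{and}\qquad p_S(Y)\le\eta^{-1}p(Y).$$

Integrate $f$ over this event. The first inequality replaces $p(y\mid Z)$ by $p_S(y\mid Z)$, under which the transcript is independent of $Z_S$. The second replaces its marginal $p_S(y)$ by $p(y)$. This proves the lemma with $e^H=\eta^{-2}e^{H_0}$. ∎

## Appendix C. Auxiliary Results

**Fact C.1 (Gaussian hypercontractivity; Nelson, 1973).** For finitely many real numbers $c_j$ and vectors $a_j$,
$$\Big\|\sum_jc_j\mathsf e_{a_j}\Big\|_{L^4(\gamma)}\le\Big\|\sum_jc_j\mathsf e_{\sqrt3a_j}\Big\|_{L^2(\gamma)}.$$
This is the $L^2\to L^4$ inequality for the Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$, which maps $\mathsf e_{\sqrt3a}$ to $\mathsf e_a$.

**Fact C.2 (Pinelis, 1994, Theorem 3.4, in Bernstein form).** Let $M$ be the final value of a Hilbert-space martingale that starts at zero. Suppose that its increments have norm at most $a$, and that their conditional second moments sum to at most $v$. Then
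$$\Pr(\|M\|\ge x)\le2\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).$$

**Fact C.3 (Babai et al., 1992).** Let $u_1,\dots,u_r$ be independent and uniform on $\{0,1\}^\nu$, with $r\ge2$. If each $f_i$ takes values in $[-1,1]$ and does not depend on $u_i$, then
$$\Big|\mathbb E\Big[(-1)^{\sum_j\prod_iu_{ij}}\prod_{i=1}^rf_i\Big]\Big|\le e^{-\nu/4^r}.$$
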